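# Attributing the Variance of Classifiers: the Limits of the Law of Total Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier depends on several independent sources of randomness, and one would like to know how much of its variance is due to each. Gupta et al. (2022) proved a law of total variance for the cross-entropy loss. Under the squared error, that law refines to an analysis of variance (ANOVA) with nonnegative terms. We show that no such refinement exists for classifiers, and we measure the failure. First, we characterize the set functions that record the variance explained by each group of sources. They include every strictly increasing function that vanishes on the empty set, already for two classes. Next, for $K$ classes and probabilities at least $\delta$, we determine up to absolute constants how far the variances explained by individual sources can add up beyond the total, for all $K\le\delta^{-3/4}$. The answer is not monotone in $K$, and its maximum over all $K$ has order $\delta^{-1/2}\log^{-3/2}(1/\delta)$. We then show that the best approximate ANOVA decomposition is off by a factor $\delta^{-1+o(1)}$ in the worst case. Finally, the gains from ensembling over each group of sources can be prescribed independently for probability averaging and for logit averaging.

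## 1 Introduction

The prediction of a neural network varies with its training set, its initialization and its hyperparameters. Attributing variance to these sources answers two practical questions. It tells us how wrong an experiment is when it holds some sources fixed, and it tells us which sources are worth ensembling over.

For the mean squared error (MSE), attribution is well understood. The variance splits into nonnegative terms, one for each group of sources. In particular, the variances explained by independent sources add up to at most the total.

For classification, the relevant variance is the one in the bias-variance decomposition of the KL divergence. Gupta et al. (2022) showed that it splits into a part explained by a given source and an unexplained part. They also showed that the explained part is exactly the error of bias and variance estimates that condition on the source. These results treat one conditioning at a time. We ask whether they can be strengthened to relate different conditionings, as they can for the MSE.

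Without a bound on the logits, there is essentially no relation beyond monotonicity. With a bound, the classical relations hold up to large factors, which we determine.

**Contributions.** Write $v(S)$ for the variance explained by the group of sources $S$.

- We characterize the possible functions $v$ exactly (Theorem 3.4). For example, each of any number of independent sources can explain 99% of the variance.
- With $K\le\delta^{-3/4}$ classes, probabilities at least $\delta$, and $L=\log(1/\delta)$, the largest ratio of $\sum_i v(\{i\})$ to the total variance has order
$$\frac{K}{L\log K}\,\log^2\Big(1+\frac1K\sqrt{\frac L\delta}\Big).$$
The upper bound extends to overlapping groups of sources (Theorem 4.2).
- The function $v$ is always within a factor $1/(2\delta)$ of a nonnegative ANOVA decomposition. The exponent of $\delta$ cannot be improved, even for two classes (Theorem 5.1).
- For a single classifier, the gains from primal and dual ensembling over each group of sources can be chosen independently (Theorem 6.1).

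## 2 Related work

**Bias-variance decompositions.** The decomposition for the KL divergence is due to Heskes (1998), and its extension to Bregman divergences to Pfau (2013). The law of total variance for predictions appears in Gupta et al. (2022) and in the companion paper of Adlam et al. (2022). It has since been extended to proper scores (Gruber and Buettner, 2023) and applied to synthetic data (Räisä and Honkela, 2024). Bregman laws of total variance also underlie recent uncertainty decompositions (Alamri et al., 2026).

**Attributing variance.** For the MSE, Neal et al. (2018) separate sampling from optimization using the law of total variance. Adlam and Pennington (2020) point out that the outcome depends on the order of conditioning, and use the symmetric decomposition of Hoeffding (1948) and Efron and Stein (1981) instead. Adlam et al. (2022) suggest applying the same technique to Bregman variances. Our results limit what this can achieve. Fort et al. (2016) study sensitivity indices built from general contrasts.

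**$\Phi$-entropies.** A Bregman variance is a $\Phi$-entropy of the dual prediction. For smooth scalar $\Phi$ with $\Phi''>0$, the inequality $v(\{1\})+v(\{2\})\le v(\{1,2\})$ always holds exactly when $1/\Phi''$ is concave (Latała and Oleszkiewicz, 2000; Chafaï, 2004; 2006; see also Boucheron et al., 2005). The logistic loss violates this condition, so the existence of some violation follows from known results. To our knowledge, neither the range of possible functions $v$ nor the size of the violations studied here was known.

**Secret sharing.** Our first construction uses the classical device of sharing a secret additively within each authorized group (Ito et al., 1987; Benaloh and Leichter, 1988). The closest analogue of Theorem 3.4 is due to Farràs et al. (2017), who realize every monotone access function as the fraction of information that groups of shares reveal about a secret. Their shares must in general be dependent, since mutual information with independent shares is supermodular. Our sources are independent.

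**Ensembles.** Wood et al. (2023) analyze logit averaging through a bias-variance-diversity decomposition, and Mattei and Garreau (2025) study monotonicity in the ensemble size. We instead vary the set of sources that the members resample.

## 3 Variance profiles

We work at a fixed test input. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Longer proofs are in Appendix A.

### 3.1 Preliminaries

Let $Z_1,\dots,Z_m$ be independent random variables, the *sources*. For $S\subseteq[m]$, put $Z_S=(Z_i)_{i\in S}$ and $P_Sf=\mathbb E[f\mid Z_S]$. Independence gives $P_TP_S=P_{S\cap T}$.

A *prediction* is a function $X$ of the sources whose values are probability vectors on $K$ classes, with $\mathbb E|\log X_k|<\infty$ for each $k$. Following Gupta et al. (2022), its dual mean, conditional dual mean and variance are
$$\mathcal EX=\operatorname{softmax}(\mathbb E\log X),\qquad \mathcal E[X\mid Z_S]=\operatorname{softmax}(P_S\log X),\qquad \mathbb VX=\mathbb E\,\mathrm{KL}[\mathcal EX\,\|\,X].$$

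**Definition 3.1 (Profile).** The *profile* of $X$ is the set function $v(S)=\mathbb V\big[\mathcal E[X\mid Z_S]\big]$.

The law of total variance reads $\mathbb VX=\mathbb E\,\mathbb V[X\mid Z_S]+v(S)$. On average, an experiment that holds $Z_S$ fixed overestimates the bias by $v(S)$ and underestimates the variance by $v(S)$ (Gupta et al., 2022, Sections 3–4).

Let $\Phi(\theta)=\log\sum_ke^{\theta_k}$. We have $\mathrm{KL}[\operatorname{softmax}a\,\|\operatorname{softmax}b]=\Phi(b)-\Phi(a)-\langle\nabla\Phi(a),b-a\rangle$. So for any integrable logits $\theta$ with $X=\operatorname{softmax}\theta$,
$$v(S)=\mathbb E\,\Phi(P_S\theta)-\Phi(\mathbb E\theta).\tag{1}$$

Call a set function $w$ an *ANOVA profile* if $w(S)=\sum_{\emptyset\ne A\subseteq S}a_A$ with all $a_A\ge0$. Call a random set $\mathbf S\subseteq[m]$ *$p$-sparse* if it is independent of the sources and $\Pr(i\in\mathbf S)\le p$ for every $i$.

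**Proposition 3.2 (Hoeffding, 1948; Efron and Stein, 1981).** *For square-integrable $f$, the function $S\mapsto\operatorname{Var}(P_Sf)$ is an ANOVA profile.*

A $p$-sparse set contains any given nonempty $A$ with probability at most $p$. Hence
$$\mathbb E\,(P_{\mathbf S}f-\mathbb Ef)^2\le p\operatorname{Var}f.\tag{2}$$

### 3.2 General statement

**Definition 3.3 (Admissibility).** A function $v:2^{[m]}\to\mathbb R$ is *admissible* if:

1. $v(\emptyset)=0$.
2. $v(T)\le v(S)$ whenever $T\subseteq S$.
3. If $T\subseteq S$, $i\notin S$ and $v(S\cup\{i\})=v(S)$, then $v(T\cup\{i\})=v(T)$.

The third condition only concerns exact ties. It is vacuous when $v$ is strictly increasing under inclusion.

**Theorem 3.4.** *The profile of every prediction is admissible. Conversely, every admissible function is the profile of a two-class prediction whose sources take finitely many values.*

Thus every non-strict inequality between continuous functions of the explained variances that holds for all classifiers already follows from conditions 1 and 2.

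**Remark 3.5.** Take $v(S)=1-\varepsilon+\varepsilon|S|/m$ for $S\ne\emptyset$. The total variance is 1, yet an experiment that fixes any one source and resamples all the others sees an expected variance below $\varepsilon$. For $m=2$, the interaction term $v(\{1,2\})-v(\{1\})-v(\{2\})$ equals $-(1-\varepsilon)$.

### 3.3 Construction

The main tool is a function whose conditional expectations are constant apart from a rare spike. We can choose how much of the spike's mass each group of sources reveals.

Let $\mathcal F$ be a nonempty family of nonempty subsets of $[m]$. For $t\in(0,\infty)^{\mathcal F}$, put $\bar t(S)=\max\{t_A:A\in\mathcal F,\ A\subseteq S\}$, with $\max\emptyset=0$.

**Lemma 3.6.** *For every integer $q\ge2$, there are independent finitely valued sources and functions $N^t\ge0$ of them, continuous in $t$, such that*
$$P_SN^t=\bar t([m])-\bar t(S)+R^{t,S}.$$
*Here $R^{t,S}\ge0$ has mean $\bar t(S)$ and vanishes outside an event of probability $1/q$. Moreover, $P_SN^t$ depends on $S$ only through $\{A\in\mathcal F:A\subseteq S\}$.*

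*Proof.* For $i\in A\in\mathcal F$, let $U_{A,i}$ be independent and uniform on $\mathbb Z/q\mathbb Z$. Set $Z_i=(U_{A,i})_{A\ni i}$ and
$$I_A=q\,\mathbf 1\Big\{\sum_{i\in A}U_{A,i}=0\Big\},\qquad N^t=\int_0^{\bar t([m])}\prod_{A:\,t_A>s}I_A\;ds.$$
This is Lipschitz in $t$. Given $Z_S$, the variables $I_A$ with $A\subseteq S$ are known, and the others are independent with mean 1. Hence
$$P_SN^t=\int_0^{\bar t([m])}\prod_{A\subseteq S:\,t_A>s}I_A\;ds.$$
For $s\ge\bar t(S)$ the product is empty and equals 1. Let $R^{t,S}$ be the integral over $s<\bar t(S)$. On that range the product has mean 1 and contains the factor $I_{A^*}$, where $A^*$ attains the maximum defining $\bar t(S)$. This factor is nonzero with probability $1/q$. ∎

Put $f^t=N^t-\bar t([m])$, so that $\mathbb Ef^t=0$ and $P_Sf^t=R^{t,S}-\bar t(S)$. Let $\phi$ be convex and decreasing on $[-\bar t([m]),\infty)$. Monotonicity, and Jensen's inequality on the event of probability $1/q$, give
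$$\Big(1-\frac1q\Big)\phi\big(-\bar t(S)\big)+\frac1q\,\phi\big((q-1)\bar t(S)\big)\;\le\;\mathbb E\,\phi(P_Sf^t)\;\le\;\phi\big(-\bar t(S)\big).\tag{3}$$

A standard argument turns approximation into equality.

**Lemma 3.7.** *Let $Q=\{\omega\in\mathbb R^n:\|\omega-v\|_\infty\le\eta\}$. If $\Psi:Q\to\mathbb R^n$ is continuous and $\|\Psi(\omega)-\omega\|_\infty\le\eta$ on $Q$, then $\Psi(\omega)=v$ for some $\omega\in Q$.*

*Proof.* Apply Brouwer's fixed-point theorem to $\omega\mapsto v+\omega-\Psi(\omega)$. ∎

*Proof of Theorem 3.4.* **Necessity.** Choose logits with $\theta_K=0$. On this subspace $\Phi$ is strictly convex. By (1) and conditional Jensen, $v(S\cup\{i\})\ge v(S)$, with equality only if $P_{S\cup\{i\}}\theta=P_S\theta$. For $T\subseteq S$, applying $P_{T\cup\{i\}}$ to this equality gives $P_{T\cup\{i\}}\theta=P_T\theta$, which is condition 3.

**Sufficiency.** Let $v$ be admissible and not identically zero. Define the core of $S$ as $c(S)=\{i\in S:v(S)>v(S\setminus\{i\})\}$. It has three properties.

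- If $T\subseteq S$, then $c(T)\subseteq c(S)$. This restates condition 3.
- $v(c(S))=v(S)$. Delete the elements of $S\setminus c(S)$ one at a time. By the first property, none lies in the core of the current set, so the value never changes.
- $c(c(S))=c(S)$. For $i\in c(S)$, we have $v(c(S)\setminus\{i\})\le v(S\setminus\{i\})<v(S)=v(c(S))$.

Let $\mathcal F=\{A\ne\emptyset:c(A)=A\}$. A member of $\mathcal F$ is contained in $S$ if and only if it is contained in $c(S)$. The function $v$ is positive and strictly increasing on $\mathcal F$. Choose $\eta>0$ so that the same holds for every point $\omega$ of the cube $Q$ of radius $\eta$ around $(v(A))_{A\in\mathcal F}$.

Let $\phi(x)=\log(1+e^{-x})-\log2$. For $\omega\in Q$, define $t_A>0$ by $\phi(-t_A)=\omega_A$. Then $\bar t(A)=t_A$ for $A\in\mathcal F$. By (1), the prediction $\operatorname{softmax}(0,-f^t)$ has profile $S\mapsto\mathbb E\phi(P_Sf^t)$. Since $\phi\ge-\log2$, inequality (3) gives
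$$\big|\mathbb E\phi(P_Af^t)-\omega_A\big|\le(\omega_A+\log2)/q\qquad(A\in\mathcal F).$$
For large $q$ this is at most $\eta$ throughout $Q$. Lemma 3.7 provides an $\omega$ for which the profile agrees with $v$ on $\mathcal F$. It then agrees with $v$ everywhere, since $P_Sf^t=P_{c(S)}f^t$ and $v(S)=v(c(S))$. ∎

**Remark 3.8.** The same characterization holds for every Bregman divergence whose generator $F$ is of Legendre type with bounded domain. In that case $F^*$ is finite, strictly convex and Lipschitz, and (1) holds with $F^*$ in place of $\Phi$. Fix a vector $e\ne0$, take the dual prediction $f^te$, and use
$$\phi(x)=F^*(xe)-F^*(0)-x\lim_{s\to\infty}F^*(se)/s.$$
This function is convex, strictly decreasing and $o(x)$ as $x\to+\infty$. The error in (3) therefore still tends to zero uniformly on $Q$.

## 4 Conditional estimates under a probability floor

The construction above uses very large logits. We now assume that $X$ has *floor* $\delta$, meaning $X_k\ge\delta$ for all $k$, as when predictions are mixed with the uniform distribution. Write $L=\log(1/\delta)$.

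Under the MSE, (2) says that fixing a random $p$-fraction of the sources hides at most a $p$-fraction of the variance. The next quantity measures how much of this guarantee is lost.

**Definition 4.1.** Let $\Gamma(K,\delta)$ be the least constant such that
$$\mathbb E\,v(\mathbf S)\le\Gamma(K,\delta)\cdot p\,\mathbb VX$$
for every $m$ and $p$, every $p$-sparse $\mathbf S$, and every $K$-class prediction with floor $\delta$.

Taking $\mathbf S$ to be a uniform singleton gives $\sum_iv(\{i\})\le\Gamma(K,\delta)\,\mathbb VX$.

**Theorem 4.2.** *There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$ and $2\le K\le\delta^{-3/4}$,*
$$\Gamma(K,\delta)\;\asymp\;\gamma(K,\delta):=\frac{K}{L\log K}\,\log^2\Big(1+\frac1K\sqrt{\frac L\delta}\Big).$$
*The lower bound is attained with $\mathbf S$ a uniform singleton. For $\delta^{-3/4}<K\le1/\delta$, we have $\Gamma(K,\delta)\lesssim\delta^{-1/4}$. Consequently,*
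$$\max_K\Gamma(K,\delta)\asymp\delta^{-1/2}L^{-3/2}.$$

For two classes the loss is of order $L$. It grows like $KL/\log K$ while $K$ is polynomially smaller than $\delta^{-1/2}$, and it peaks at $K\asymp\sqrt{L/\delta}$. It then falls like $1/(K\delta L)$, because the floor starts to constrain the predictions severely. None of these bounds depends on the number of sources.

The lower bounds come from one explicit family. The classes are divided into groups, and each source selects the favored class of one group.

**Proposition 4.3.** *Let $Z_1,\dots,Z_J$ be independent and uniform on $[d]$, and let $\rho\ge1$. On the classes $(j,c)\in[J]\times[d]$, define*
$$X_{(j,c)}=\frac{\rho^{\mathbf 1\{Z_j=c\}}}{J(\rho+d-1)},\qquad M=\frac{\rho+d-1}{d\,\rho^{1/d}}.$$
*Then $v(S)=\log\big(1+|S|(M-1)/J\big)$. In particular, $\mathbb VX=\log M$.*

*Proof.* Use the mean-zero logits $\theta_{(j,c)}=(\mathbf 1\{Z_j=c\}-1/d)\log\rho$. The sum $\sum_c\exp(P_S\theta_{(j,c)})$ equals $dM$ if $j\in S$ and $d$ otherwise. Now apply (1). ∎

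**Remark 4.4.** With $J=100$, $d=10$ and $\rho=9991$, there are 1000 classes and the floor is $10^{-6}$. The variance is about $5.99$, and each source explains about $1.60$ of it. So each of 100 independent sources explains more than a quarter of the variance.

## 5 Approximate ANOVA decompositions

Although an exact nonnegative decomposition is impossible, a surrogate might approximate all the explained variances at once. Define the *distortion* of $X$ as the infimum of the numbers $D\ge1$ for which some ANOVA profile $w$ satisfies
$$v(S)\le w(S)\le D\,v(S)\qquad\text{for all }S.$$
The surrogate $w$ may depend on $X$ in any way.

For two classes, Theorem 4.2 suggests that a distortion polynomial in $L$ might be possible. In fact, the elementary bound obtained from the Euclidean variance of the logits already has the optimal exponent.

**Theorem 5.1.** *Every prediction with floor $\delta$ has distortion at most $1/(2\delta)$. For all sufficiently small $\delta$, some two-class prediction with floor $\delta$ has distortion at least $\delta^{-1+9/\log L}$.*

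The example is a threshold function of fair bits. Its profile jumps by a factor $\delta^{-1+o(1)}$ when the number of revealed bits triples, and grows little afterwards. An ANOVA profile with such a jump must contain high-order terms, and these force it to keep growing.

## 6 Ensembles and the variance profile

Consider an ensemble whose members share $Z_S$ and draw the other sources independently. As its size grows, the primal ensemble (which averages probabilities) converges to $P_SX$. The dual ensemble (which averages logits) converges to $\mathcal E[X\mid Z_S]$. For a label $y$, the expected losses of these limits are
$$\ell^{\mathrm{primal}}(S)=-\mathbb E\log P_SX_y,\qquad \ell^{\mathrm{dual}}(S)=-\mathbb E\log\mathcal E[X\mid Z_S]_y.$$

By (1), $\ell^{\mathrm{dual}}(S)=\ell^{\mathrm{dual}}(\emptyset)+v(S)$. So Theorem 3.4 also describes the possible costs of not resampling a group of sources in a dual ensemble. The primal loss is increasing in $S$ too, by Jensen's inequality. One might expect the two methods to agree, at least roughly, on which sources matter. They need not.

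**Theorem 6.1.** *Let $u$ and $v$ be strictly increasing set functions with $u(\emptyset)=v(\emptyset)=0$. There are a two-class prediction with finitely valued sources and a label $y$ such that, for all $S$,*
$$\ell^{\mathrm{primal}}(S)-\ell^{\mathrm{primal}}(\emptyset)=u(S),\qquad \ell^{\mathrm{dual}}(S)-\ell^{\mathrm{dual}}(\emptyset)=v(S).$$

**Remark 6.2.** For instance, resampling the seed can give 99% of the available gain under primal ensembling and 1% under dual ensembling, while resampling the data does the reverse. In our construction the true label usually receives a small probability, so the example describes a misclassified input.

## 7 Conclusion and Future Work

For the cross-entropy loss, the law of total variance implies that the explained variance grows with the set of sources. Apart from a condition on ties, this is the only constraint. Any stronger attribution of variance must therefore use properties of the learning algorithm.

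A probability floor restores the classical relations only weakly. In the worst case, the bound on the error of conditional estimates degrades by a factor of order $\delta^{-1/2}\log^{-3/2}(1/\delta)$, and the full ANOVA decomposition by $\delta^{-1+o(1)}$.

We have not determined the order of $\Gamma(K,\delta)$ for $K>\delta^{-3/4}$, nor the subpolynomial factor in Theorem 5.1. All our examples are worst-case constructions, and it would be useful to measure $\sum_iv(\{i\})/\mathbb VX$ for trained models with many classes.

## Appendix A Proofs

### A.1 Conditional estimates: upper bound

Throughout A.1 and A.2, $\delta$ is sufficiently small and $\Lambda=L/(K^2\delta)$. From the definition of $\gamma$,
$$\gamma\asymp\frac{KL}{\log K}\quad\text{if }K\le\delta^{-1/8},\qquad\quad \gamma\asymp\frac K{L^2}\log^2(1+\sqrt\Lambda)\quad\text{if }\delta^{-1/8}<K\le\delta^{-3/4}.\tag{4}$$

Fix a prediction with floor $\delta$ and variance $V>0$, and a $p$-sparse set $\mathbf S$. Define
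$$\pi=\mathcal EX,\qquad g_k=\log X_k-\mathbb E\log X_k,\qquad \xi_k=P_{\mathbf S}g_k,$$
$$M_k=\mathbb Ee^{g_k}\ge1,\qquad \mu_k=\mathbb E\log(X_k/\delta)\in[0,L],\qquad \mu=\frac1K\sum_k\mu_k>0.$$
Equation (1) with $\theta=\log X$ gives $e^{-V}=\delta\sum_ke^{\mu_k}$, and hence $\pi_ke^{g_k}=e^VX_k$. It follows that
$$\mathbb E\,v(\mathbf S)=\mathbb E\log\sum_k\pi_ke^{\xi_k},\qquad \sum_k\pi_kM_k=e^V,\qquad e^V\le\frac{e^{-\mu}}{K\delta},\tag{5}$$
where the last relation uses Jensen's inequality. In particular $V\le L$.

**Lemma A.1.** *Let $\tau_k=\log(4M_k)$. For every class $k$,*
$$\mathbb E\xi_k^2\le pL\min\{\mu_k,\,4\log M_k\},\qquad \mathbb E[e^{\xi_k};\,\xi_k>\tau_k]\le4p(M_k-1).$$

*Proof.* By (2), $\mathbb E\xi_k^2\le p\,\mathbb Eg_k^2$. The variable $g_k+\mu_k$ lies in $[0,L]$ and has mean $\mu_k$. Hence $\mathbb Eg_k^2\le L\mu_k$ and $|g_k|\le L$.

If $M_k\ge2$, Jensen's inequality gives
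$$\mathbb Eg_k^2\le L\,\mathbb E|g_k|=2L\,\mathbb E(g_k)_+\le2L\log(1+M_k)\le4L\log M_k.$$
If $M_k\le2$, we use $e^x-1-x\ge x^2/(2+L)$ for $x\ge-L$. For negative $x$, this follows from $e^{-s}\ge(2-s)/(2+s)$ with $s=-x$. Since $L\ge2$, we obtain $\mathbb Eg_k^2\le(2+L)(M_k-1)\le4L\log M_k$.

For the second bound, let $h=e^{g_k/2}$. Then $1\le\mathbb Eh\le\sqrt{M_k}$, so $\operatorname{Var}h\le M_k-1$. On the event $\xi_k>\tau_k$, conditional Jensen gives $P_{\mathbf S}h\ge e^{\xi_k/2}\ge2\,\mathbb Eh$. Thus $e^{\xi_k}\le4(P_{\mathbf S}h-\mathbb Eh)^2$ on this event, and (2) applies. ∎

We now separate the classes whose conditional logit is unusually high. Fix a threshold $x_0\in(0,L]$ and define
$$\lambda_k(x)=\log\big(1+\pi_k(e^x-1)\big),\qquad \mathcal T=\sum_k\mathbb E[\lambda_k(\xi_k);\,\xi_k>x_0].$$

**Lemma A.2.** $\ \mathbb E\,v(\mathbf S)\le2pLe^{x_0}V+2\mathcal T$.

*Proof.* Write $\sum_k\pi_ke^{\xi_k}=1+a+b$. Here $a\ge-1$ is the sum of $\pi_k(e^{\xi_k}-1)$ over the classes with $\xi_k\le x_0$, and $b\ge0$ is the sum over the others. Then
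$$\log(1+a+b)\le\log(1+b)+\frac a{1+b}\le\log(1+b)+a+\frac b{1+b}\le a+2\log(1+b).$$
Subadditivity of $s\mapsto\log(1+s)$ gives $\mathbb E\log(1+b)\le\mathcal T$. Also,
$$a-\sum_k\pi_k\xi_k\le\sum_{k:\,\xi_k\le x_0}\pi_k(e^{\xi_k}-1-\xi_k)\le\frac{e^{x_0}}2\sum_k\pi_k\xi_k^2.$$
Each $\xi_k$ has mean zero. By Lemma A.1, Jensen's inequality and (5),
$$\mathbb Ea\le2pLe^{x_0}\sum_k\pi_k\log M_k\le2pLe^{x_0}V.\qquad∎$$

We need two bounds on $\mathcal T$.

**Lemma A.3.** $\ \mathcal T\le20\,p\,(L/x_0)\min\{KV,\ e^V-1\}$.

*Proof.* Let $H_k=\log(1+\pi_k(M_k-1))$. The numbers $\pi_k(M_k-1)$ are nonnegative and sum to $e^V-1$, so $\sum_kH_k\le\min\{KV,e^V-1\}$.

A class with $M_k=1$ has $\xi_k=0$ and does not contribute, so assume $M_k>1$. By concavity of $s\mapsto\log(1+\pi_ks)$,
$$\lambda_k(x)\le H_k\,\frac{e^x-1}{M_k-1}\qquad(x\ge\log M_k).\tag{6}$$
By (6) and Lemma A.1, the event $\xi_k>\tau_k$ contributes at most $4pH_k$.

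The function $\lambda_k$ is convex and vanishes at 0. For $x_0<x\le\tau_k$, this and (6) give
$$\lambda_k(x)\le\frac{x^2}{x_0}\cdot\frac{\lambda_k(\tau_k)}{\tau_k}\le\frac{x^2}{x_0}\cdot\frac{H_k}{M_k-1}\cdot\frac{4M_k-1}{\log(4M_k)}\le\frac{x^2}{x_0}\cdot\frac{4H_k}{\log M_k}.$$
The last step uses $(z-1)/\log z=\int_0^1z^s\,ds$. By Lemma A.1, this range contributes at most $16p(L/x_0)H_k$. Summing over $k$ and using $x_0\le L$ finishes the proof. ∎

**Lemma A.4.** *If $x_0=L/16$, then $\mathcal T\lesssim p\,(K/L)\log^2(1+\sqrt\Lambda)$.*

*Proof.* Put
$$n=\sum_k\Pr(\xi_k>x_0),\qquad W=\sum_k\pi_k\,\mathbb E[e^{\xi_k};\,\xi_k>x_0].$$
Chebyshev's inequality and Lemma A.1 give $\Pr(\xi_k>x_0)\le256p\mu_k/L\le256p$. Splitting at $\tau_k$,
$$\mathbb E[e^{\xi_k};\,\xi_k>x_0]\le4M_k\cdot256p+4pM_k=1028\,pM_k.$$
With $C=1028$, relations (5) therefore yield
$$n\le Cp\,\frac{K\mu}L,\qquad W\le Cp\,\frac{e^{-\mu}}{K\delta}.$$

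We may assume $n>0$. Since $\lambda_k(x)\le\log(1+\pi_ke^x)$, Jensen's inequality gives $\mathcal T\le n\log(1+W/n)$. This expression increases in both $n$ and $W$, so
$$\mathcal T\le Cp\,\frac KL\cdot\mu\log\Big(1+\frac{\Lambda e^{-\mu}}\mu\Big).$$
It remains to bound the factor $\mu\log(1+\Lambda e^{-\mu}/\mu)$.

- If $\Lambda\le e$, it is at most $\Lambda$.
- If $\Lambda>e$ and $\mu\ge\log\Lambda$, it is at most $\Lambda e^{-\mu}\le1$.
- If $\Lambda>e$ and $\mu<\log\Lambda$, it is at most $\mu\log(1+\Lambda/\mu)\le\log\Lambda\cdot\log(1+\Lambda)$.

In each case it is $\lesssim\log^2(1+\sqrt\Lambda)$. ∎

*Proof of the upper bounds in Theorem 4.2.* If $K\le\delta^{-1/8}$, take $x_0=\frac12\log K$. Lemmas A.2 and A.3 give
$$\frac{\mathbb E\,v(\mathbf S)}{pV}\le2L\sqrt K+\frac{80KL}{\log K}\lesssim\gamma.$$

If $K>\delta^{-1/8}$, take $x_0=L/16$. The same lemmas, with $e^V-1\le Ve^V$, give
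$$\frac{\mathbb E\,v(\mathbf S)}{pV}\le2L\delta^{-1/16}+640\,e^V.\tag{7}$$
For $K>\delta^{-3/4}$, we have $e^V\le\delta^{-1/4}$ by (5), which proves the claim in that range.

For $\delta^{-1/8}<K\le\delta^{-3/4}$, relation (4) shows
$$\gamma\gtrsim L^{-2}\min\{K,K\Lambda\}\ge L^{-2}\delta^{-1/8}\gtrsim L\delta^{-1/16}.$$
So (7) suffices when $V\le L/16$. When $V>L/16$, Lemmas A.2 and A.4 give
$$\frac{\mathbb E\,v(\mathbf S)}{pV}\lesssim L\delta^{-1/16}+\frac K{L^2}\log^2(1+\sqrt\Lambda)\lesssim\gamma.\qquad∎$$

### A.2 Conditional estimates: lower bound

Splitting a class into two classes of equal probability leaves $\sum_k\exp(P_S\log X_k)$ unchanged, so it preserves the profile. It therefore suffices to construct predictions with floor $2\delta$ and between $K/2$ and $K$ classes. We use Proposition 4.3 with $2\le d\le K$ and $J=\lfloor K/d\rfloor$, for which $K/2\le Jd\le K$.

**Few classes: $K\le\delta^{-1/8}$.** Take $d=2$ and $\rho=\delta^{-3/4}$. The floor is at least $2\delta$, since $J(\rho+1)\le K\rho\le\delta^{-7/8}\le1/(2\delta)$. Put $a=\frac12\log\rho=3L/8\ge3\log K$. The two logits of group $j$ are $\pm a\sigma_j$ for a uniform sign $\sigma_j$, and $\mathbb VX=\log\cosh a\le a$.

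We now refine the sources. Let $r$ be the largest odd integer not exceeding $a^2/(9\log^2K)$, so that $r\ge a^2/(27\log^2K)$. Let each $\sigma_j$ be the majority of its own $r$ independent uniform signs, and take these $Jr$ signs as the sources.

If $Z_i$ is one of the signs of group $j$, then $\mathbb E[\sigma_j\mid Z_i]=\beta Z_i$. Here $\beta=\mathbb E|\Sigma|/r$, where $\Sigma$ is a sum of $r$ independent uniform signs. Hölder's inequality gives $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{r/3}$, so $\beta a\ge\sqrt3\log K$. By (1),
$$v(\{i\})=\log\Big(1+\frac{\cosh(\beta a)-1}J\Big)\ge\beta a-\log(2J)\ge\tfrac12\log K.$$
Hence
$$\frac{\sum_iv(\{i\})}{\mathbb VX}\ge\frac{Jr\log K}{2a}\gtrsim\frac{KL}{\log K}\asymp\gamma.$$

**Many classes: $\delta^{-1/8}<K\le\delta^{-3/4}$.** Let $\nu=\max\{1,\frac14\log\Lambda\}$ and $d=\lceil L/\nu\rceil$. For small $\delta$ we have $\nu\le L/4$ and $4\le d\le2L/\nu\le K$. Thus
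$$\frac{K\nu}{4L}\le J\le\frac{K\nu}L.$$
Define $\rho$ by $J(\rho+d-1)=1/(2\delta)$. The floor is then $2\delta$, and $1\le\rho\le1/\delta$. Since $\rho^{1/d}\le e^\nu$,
$$M\ge\frac{e^{-\nu}}{2K\delta},\qquad \frac MJ\ge\frac{\Lambda e^{-\nu}}{2\nu}.$$

We check that $M\ge2$. If $\nu=1$, then $M\ge\delta^{-1/4}/(2e)$. If $\nu>1$, then $\Lambda=e^{4\nu}$ and $M\ge e^{3\nu}/(2\nu)$. So $M-1\ge M/2$, and Proposition 4.3 gives
$$\sum_jv(\{j\})=J\log\Big(1+\frac{M-1}J\Big)\ge\frac{K\nu}{4L}\log\Big(1+\frac{\Lambda e^{-\nu}}{4\nu}\Big).$$
If $\nu=1$, then $\Lambda\le e^4$ and the right side is $\gtrsim K\Lambda/L$. If $\nu>1$, then $e^{3\nu}/(4\nu)\ge e^\nu$ and the right side is at least $K\nu^2/(4L)$. In both cases it is $\gtrsim(K/L)\log^2(1+\sqrt\Lambda)$. Dividing by $\mathbb VX\le L$ and using (4) proves the lower bound.

**The maximum over $K$.** Let $K_*=\sqrt{L/\delta}$. Since $\log^2(1+x)\le x$ for $x\ge0$, relation (4) gives $\gamma\lesssim K_*/L^2$ for $\delta^{-1/8}<K\le\delta^{-3/4}$. This order is attained at $K=\lceil K_*\rceil$. Outside this range, $\Gamma\lesssim\delta^{-1/4}$. Hence $\max_K\Gamma\asymp K_*/L^2=\delta^{-1/2}L^{-3/2}$, which completes the proof of Theorem 4.2. ∎

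### A.3 Approximate ANOVA decompositions

Here and in A.4, write $\operatorname{sp}(x)=\log(1+e^x)$. By (1), the prediction $\operatorname{softmax}(f,0)$ has profile $\mathbb E\operatorname{sp}(P_Sf)-\operatorname{sp}(\mathbb Ef)$.

*Proof of Theorem 5.1.* **Upper bound.** Choose logits with $\sum_k\theta_k=0$. The set of such logits with floor $\delta$ is closed and convex, because each function $\theta_k-\Phi(\theta)$ is concave. Take a point of this set with softmax $x$, and a vector $b$ with $\sum_kb_k=0$. Then
$$b^\top\nabla^2\Phi\,b=\min_{c\in\mathbb R}\sum_kx_k(b_k-c)^2.$$
This is at least $\delta\|b\|^2$, and at most $\frac14(\max_kb_k-\min_kb_k)^2\le\frac12\|b\|^2$.

Let $w(S)=\frac14\mathbb E\|P_S\theta-\mathbb E\theta\|^2$, which is an ANOVA profile by Proposition 3.2. Taylor's formula and (1) give $2\delta\,w\le v\le w$, as required.

**Lower bound.** Put $n=\lceil2L/\log L\rceil$ and $m=\lfloor n^2/(2\log L)\rfloor$. For small $\delta$ we have $3n/m\le L^{-1/2}$, and therefore $(3n/m)^n\le\delta$.

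Let the sources be $m$ uniform signs, and let $B=\{\sum_iZ_i\ge2n\}$. Set $X=(\frac12,\frac12)$ on $B$ and $X=(\delta,1-\delta)$ otherwise. Then $X=\operatorname{softmax}(f,0)$ with $f=-b\,\mathbf 1_{B^c}$ and $b=\log\frac{1-\delta}\delta\le L$.

By Hoeffding's inequality, a sum of at most $m$ signs is at least $n$ with probability at most $e^{-n^2/(2m)}\le1/L$. The same bound holds for the event that it is at most $-n$. This gives three estimates.

- If $|S|\le n$, then $\Pr(B\mid Z_S)\le1/L$. So $\operatorname{sp}(P_Sf)\le e^{1-b}\le3\delta$. In particular, $v(S)\le3\delta$ and $\operatorname{sp}(\mathbb Ef)\le3\delta$.
- If $|S|=3n$, then all the signs in $S$ are positive with probability $8^{-n}$. On that event $\Pr(B^c\mid Z_S)\le1/L$, so $P_Sf\ge-1$. As $\operatorname{sp}(-1)>\frac14$, we get $v(S)\ge8^{-n}/4-3\delta\ge8^{-n-1}$ for small $\delta$.
- Since $f\le0$, we have $v([m])\le\log2\le1$.

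Suppose that $v\le w\le Dv$ for an ANOVA profile $w$ with coefficients $a_A$. Let $\alpha_j=\sum_{|A|=j}a_A$. The average of $w$ over the sets of size $s$ is
$$\bar w_s=\sum_{j\ge1}\alpha_j\binom sj\Big/\binom mj.$$
For $j\le n$ we have $\binom{3n}j\le8^n\le8^n\binom nj$. For $j>n$ we have $\binom{3n}j/\binom mj\le(3n/m)^j\le\delta$. Since all $\alpha_j\ge0$,
$$8^{-n-1}\le\bar w_{3n}\le8^n\bar w_n+\delta\,\bar w_m\le D\delta\,(3\cdot8^n+1)\le4\cdot8^nD\delta.$$
Thus $D\ge64^{-n}/(32\delta)$. Because $2\log64<9$, this is at least $\delta^{-1+9/\log L}$ for small $\delta$. ∎

### A.4 Ensembling

*Proof of Theorem 6.1.* Let $\mathcal F$ consist of all nonempty subsets of $[m]$. Choose $\eta>0$ so that every point of the cubes $Q_u,Q_v\subset\mathbb R^{\mathcal F}$ of radius $\eta$ around $u$ and $v$ is positive and strictly increasing. We use Lemma 3.6 twice, at different scales.

**The primal component.** For $\omega\in Q_u$, let $s_A=1-e^{-\omega_A}\in(0,1)$ and $h=1+f^s$. Then $h>0$ and $\mathbb Eh=1$. Inequality (3) with $\phi(x)=-\log(1+x)$ gives
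$$\big|-\mathbb E\log P_Ah-\omega_A\big|\le(\omega_A+\log q)/q.\tag{8}$$
Fix $q$ so that this is at most $\eta/2$ on $Q_u$. By compactness, there is a constant $C$ with $1/C\le h\le C$ for all $\omega\in Q_u$.

**The dual component.** Let $\varepsilon>0$ be small. Take an independent instance of Lemma 3.6 with modulus $\lceil\varepsilon^{-2}\rceil$, and append its $i$-th source to $Z_i$. For $t\in Q_v$, let $N^t$ and $R^{t,S}$ refer to this second instance. Define
$$f=\log(\varepsilon h)+N^t,\qquad X=\operatorname{softmax}(f,0),\qquad y=1.$$
The $O(\cdot)$ terms below are uniform over $(\omega,t)\in Q_u\times Q_v$ as $\varepsilon\to0$.

**Primal losses.** The function $N^t=R^{t,[m]}$ is nonnegative and vanishes outside an event $B$ of probability at most $\varepsilon^2$. Hence
$$\frac{\varepsilon h}{1+\varepsilon C}\le X_1\le\varepsilon h+\mathbf 1_B.$$
Applying $P_S$ and using $\log(1+x)\le x$, we obtain
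$$-\varepsilon C\le\mathbb E\log\frac{P_SX_1}{\varepsilon P_Sh}\le\frac{C\Pr(B)}\varepsilon\le\varepsilon C.$$
Together with (8), this shows that $\ell^{\mathrm{primal}}(A)-\ell^{\mathrm{primal}}(\emptyset)$ is within $\eta/2+O(\varepsilon)$ of $\omega_A$.

**Dual losses.** By Lemma 3.6, $P_Sf=x+R$, where $R=R^{t,S}$ and the random variable $x$ satisfies $x=\log\varepsilon+O(1)$. We have the identity
$$\operatorname{sp}(x+R)-\operatorname{sp}(x)-R=\operatorname{sp}(-x-R)-\operatorname{sp}(-x).$$
Its right side vanishes when $R=0$ and is always $O(\log(1/\varepsilon))$. Since $\Pr(R>0)\le\varepsilon^2$ and $\operatorname{sp}(x)=O(\varepsilon)$, we get $\mathbb E\operatorname{sp}(P_Sf)=\bar t(S)+O(\varepsilon)$ for every $S$, including $S=\emptyset$. Therefore $\ell^{\mathrm{dual}}(A)-\ell^{\mathrm{dual}}(\emptyset)=t_A+O(\varepsilon)$.

For small fixed $\varepsilon$, the map that sends $(\omega,t)$ to these two families of loss differences is continuous and within $\eta$ of the identity on $Q_u\times Q_v$. By Lemma 3.7, it takes the value $(u,v)$. ∎
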